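\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,fullpage,hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Cov}{\operatorname{Cov}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title{Coexistence of Overlap Profiles in Enriched Spin Glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Engler and Ko proved that a uniform Ruelle cascade enrichment synchronizes the overlaps of multi-species mixed $p$-spin models. We study what remains of this for arbitrary Ising Hamiltonians. For a regular enrichment path, each replica has in the limit its own non-decreasing profile, which gives its spin overlaps in terms of its cascade overlaps, and all the profiles have the same integral. Conversely, any set of profiles with a common integral coexists in one Gibbs measure, to any given accuracy, for every sufficiently small regular path and a Hamiltonian built for that path. For every regular path we also give examples, including centered Gaussian ones, in which different replicas have different profiles.
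\end{abstract}
\maketitle

\section{Introduction}

Let $R_{\ell,\ell'}$ be the spin overlaps and $U_{\ell,\ell'}$ the cascade overlaps of a spin glass enriched by a uniform Ruelle probability cascade (RPC). For multi-species mixed $p$-spin models, Engler and Ko \cite{EK} showed that every limit of the array satisfies
\begin{equation}\label{eq:EK}
R_{\ell,\ell'}=p(U_{\ell,\ell'})\qquad\text{for all }\ell\ne\ell',
\end{equation}
with $p$ deterministic and non-decreasing. No perturbation is needed. They credit this to the enrichment, and suggest in \cite[Remark~1.2]{EK} that it should extend to Gaussian Hamiltonians with a symmetry such as permutation invariance.

In this note we ask how much of \eqref{eq:EK} the enrichment enforces on its own. A random temperature makes $p$ random, so the natural guess is that \eqref{eq:EK} holds for every Hamiltonian with a random $p$. We show that this is false. Replicas drawn from the same Gibbs measure can follow different functions. What always holds is
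\[
R_{\ell,\ell'}=P_\ell(U_{\ell,\ell'}),\qquad \int_0^1P_1=\int_0^1P_2=\cdots,
\]
with random non-decreasing $P_\ell$. Our main result is a construction showing that, up to an arbitrarily small error, no other restriction on the set $\{P_\ell\}$ holds for all Hamiltonians and regular paths.

\subsection{Setting}

We use the enrichment of \cite{EK}. Let $\Sigma_N=\{\pm1\}^N$, let $\sS$ be a finite set, and let $(I_{N,s})_{s\in\sS}$ be a partition of the sites with $|I_{N,s}|/N\to\lambda_s>0$. A \emph{Hamiltonian} is any random function $H_N:\Sigma_N\to\R$. A path $q:[0,1]\to\R$ is \emph{regular} if it is continuous, has finitely many affine pieces, and satisfies $q(0)>0$ and $\theta:=\min\dot q>0$.

Let $(v_\alpha)_{\alpha\in\mathbb N^{n-1}}$ be the normalized RPC with parameters $\frac1n,\dots,\frac{n-1}n$. Let $g(\alpha)\in\R^N$ have independent centered Gaussian coordinates with covariance $q((\alpha\wedge\alpha'+1)/n)$. The objects $H_N$, $v$ and $g$ are independent. We sample replicas $(\sigma^\ell,\alpha^\ell)_{\ell\ge1}$ from
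\[
G_{N,n}(\sigma,\alpha)\propto v_\alpha\exp\big(H_N(\sigma)+g(\alpha)\cdot\sigma\big),
\]
write $\langle\cdot\rangle$ for the average over replicas, and set
\[
R^s_{\ell,\ell'}=\frac1N\sum_{i\in I_{N,s}}\sigma^\ell_i\sigma_i^{\ell'},\qquad R_{\ell,\ell'}=(R^s_{\ell,\ell'})_{s\in\sS},\qquad U_{\ell,\ell'}=\frac{\alpha^\ell\wedge\alpha^{\ell'}+1}{n}.
\]

\begin{defn}
A \emph{limit array} is a limit in distribution of $(R_{\ell,\ell'},U_{\ell,\ell'})_{\ell\neq\ell'}$ under $\E\langle\cdot\rangle$ along a sequence with $N\to\infty$ and $n\ge N$. It is \emph{iterated} if it is obtained as in \cite{EK}, by a subsequential limit in $n$ followed by one in $N$. By a diagonal argument, every limit of the latter kind is a limit array.
\end{defn}

\begin{defn}
A \emph{profile} is a family $p=(p^s)_{s\in\sS}$ of non-decreasing functions $p^s:(0,1)\to[0,\lambda_s]$, up to equality almost everywhere. Its \emph{area} is $\int_0^1p\in\R^\sS$. The profiles form a compact space for the distance $d(p,\tilde p)=\sum_s\int_0^1|p^s-\tilde p^s|$.
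\end{defn}

\begin{theo}[Equal areas]\label{thm:area}
Let $q$ be regular and let $(H_N)$ be arbitrary. In every limit array the following hold almost surely.
\begin{enumerate}
\item[(a)] For each $\ell$ there is a unique profile $P_\ell$ with $R_{\ell,\ell'}=P_\ell(U_{\ell,\ell'})$ for all $\ell'\neq\ell$.
\item[(b)] All the profiles $P_\ell$ have the same area.
\end{enumerate}
\end{theo}

Our main result is the converse.

\begin{theo}[Coexistence]\label{thm:main}
Let $\mathcal P$ be a non-empty set of profiles with the same area, and let $\epsilon>0$. There is $q_*>0$ with the following property. For every regular $q$ with $q(1)\le q_*$ there are Hamiltonians $(H_N)$ such that, in every limit array, the Hausdorff distance between $\{P_\ell:\ell\ge1\}$ and $\mathcal P$ is almost surely at most $\epsilon$.
\end{theo}

Thus a non-empty set of profiles can be approximated arbitrarily well in this way if and only if its members have the same area. The path in Theorem~\ref{thm:main} does not depend on $N$, so the enrichment is macroscopic. A large enrichment does not rule out coexistence either.

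\begin{theo}[Every regular path]\label{thm:every}
For every regular $q$ there are $\epsilon>0$ and Hamiltonians $(H_N)$ such that, in every limit array, there are almost surely replicas $\ell,\ell'$ with
\[
\sum_sP^s_\ell(1-)=1,\qquad \sum_sP^s_{\ell'}(1-)\le1-\epsilon.
\]
In particular, no limit array is a mixture of arrays of the form \eqref{eq:EK}.
\end{theo}

\begin{rem}\label{rem:size}
The Hamiltonians in Theorems~\ref{thm:main} and~\ref{thm:every} depend on $q$, but not on $n$, and are not Gaussian. We will see that $\pP(\max|H_N|\le CN)\to1$. Their laws can be made invariant under all spin flips and all permutations within species. Indeed, composing $H_N$ with a uniformly random symmetry of this kind does not change the law of the array.
\end{rem}

\begin{rem}
The species need not synchronize with each other. With two species, apply Theorem~\ref{thm:main} to the profiles $(\lambda_11_{[1/2,1)},\lambda_2/2)$ and $(\lambda_1/2,\lambda_21_{[1/2,1)})$. Almost surely, the array then contains overlaps close to both of the incomparable vectors $(\lambda_1,\lambda_2/2)$ and $(\lambda_1/2,\lambda_2)$.
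\end{rem}

\begin{theo}[Gaussian examples]\label{thm:gauss}
Let $q$ be regular. For each of the following statements there are centered Gaussian Hamiltonians, with variances at most $CN$, which satisfy it.
\begin{enumerate}
\item[(a)] There is one species, $H_N$ is even, its law is invariant under permutations of the sites, and in some iterated limit array $R_{1,2}$ is not a function of $U_{1,2}$.
\item[(b)] There are two species, in suitable proportions, and in some iterated limit array $\pP(P_1\ne P_2)>0$.
\end{enumerate}
\end{theo}

Part (a) shows that permutation invariance is not enough for the extension suggested in \cite{EK}. No symmetry is claimed in (b). None of our examples is a mixed $p$-spin model, so they do not conflict with the theorem proved there.

\subsection{Background}

Synchronization was discovered by Panchenko \cite{PMult} as a consequence of the Ghirlanda--Guerra identities and ultrametricity \cite{PUltra}. It was applied to cascade enrichments in \cite{MP}. These works perturb the Hamiltonian. Boursier and Mourrat \cite[Theorem~5.1]{BM} bounded the conditional variance of the overlap without a perturbation, by a method which \cite{EK} attributes to Aronow and Lopatto, and \eqref{eq:EK} is deduced from this bound.

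That method has two parts. One controls the conditional covariance of the spins through the Hessian of a cascade recursion. The other uses Gaussian disorder and a symmetry group acting transitively on the configurations. Lemma~\ref{lem:cov} below is a discrete version of the first part, and Theorem~\ref{thm:area}(a) is a short consequence of it. Our contribution is Theorem~\ref{thm:area}(b) and the constructions.

Examples separating other structural properties are known. Arguin and Chatterjee \cite{AC} showed that stochastic stability under a single cavity field does not imply ultrametricity. Chatterjee \cite{Ch} found ultrametric overlaps violating the Ghirlanda--Guerra identities in a random field Ising model. Neither example has a cascade enrichment. Our examples couple two independent cascades, a situation studied numerically, in connection with overlap locking, by Franz, Parisi and Ricci-Tersenghi \cite{FPR}.

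\subsection{Intuition behind the proof}

We take $e^{H_N}$ to be a sum of measures, one for each profile. The difficulty is that the enrichment typically shifts their free energies by different random amounts of order $\sqrt N$, and then only one of them is seen. For coexistence, the measures must respond to an external field in the same way, up to a bounded error.

This is possible because the response does not determine the profile. Think of $u\in[0,1]$ as the time along a branch of the cascade. A spin chosen at time $1/2$ has profile $1_{[1/2,1)}$ and response $2\log\cosh(x/2)$ to a field $x$. A spin given the mean $\cos\vartheta$ at time $0$, with $\vartheta$ uniform on $[0,\pi]$, has the constant profile $1/2$. Its response is the same:
\[
\E\log(\cosh x+\cos\vartheta\sinh x)=2\log\cosh(x/2).
\]
Lemma~\ref{lem:match} produces such identities in general and preserves them under enrichment. They come from the subordination of stable laws, which also underlies the generalized arcsine laws \cite{Lam} and the coagulation of Poisson--Dirichlet partitions \cite{BS,Pit}.

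The Hamiltonian is independent of the enrichment, so it cannot literally make a choice at time $c$ along a branch. Instead it carries a cascade of its own, with $c$ among its parameters. The two cascades interleave within a window of width $N^{-1/2}$. Lemma~\ref{lem:free} shows that this changes the free energy by $\frac1{2c}\log N+O(1)$, whatever is being chosen. The lower bound is a random coding argument in the manner of Shannon \cite{Sh}. A few spins record the choice, and the enrichment field inside the window decodes it.

\subsubsection{Statement of AI use} This note, including its proofs, was written by an AI system.

\section{Equal Areas}

Throughout, $C$ denotes constants that do not depend on $N$ or $n$. For a random variable $A\geq0$ we write $\|A\|_t=(\E A^t)^{1/t}$ and $\|A\|_0=\exp\E\log A$. We write PPP$(c)$ for the Poisson process on $(0,\infty)$ with intensity $cw^{-1-c}\,dw$. In the cascade with parameters $0<c_1<\dots<c_L<1$, the children of each vertex at depth $l-1$ carry an independent PPP$(c_l)$. The weight of a leaf is the product of the points along its branch.

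We use the following form of the Bolthausen--Sznitman invariance. For $L=1$ it is \cite[Proposition~A.2]{BS}. The general case follows by applying this at each level, starting from the leaves; see \cite[Sections~2.2--2.3]{PBook}.

\begin{lem}\label{lem:inv}
Give the vertices independent marks, identically distributed at each depth. Multiply the weight of each leaf by a function $A_L\geq0$ of the $L$ marks on its branch. Define $A_{l-1}=\|A_l\|_{c_l}$ by integrating the $l$th mark, and suppose that $0<A_0<\infty$. After null leaves are discarded and the tree is relabeled, the new weights divided by $A_0$ have the law of the old weights. The marks are independent of these weights. They are generated down the tree, independently for siblings, with density $(A_l/A_{l-1})^{c_l}$ relative to their original law.
\end{lem}

We apply this to the enrichment, given $H_N$ and the field at the root. Put $q_k=q(k/n)$ and $\tau_k=q_{k+1}-q_k$. For a standard Gaussian vector $g$, let
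\[
\Phi_n(x)=\log\sum_\sigma e^{H_N(\sigma)+x\cdot\sigma},\qquad \Phi_k(x)=\frac nk\log\E_g\exp\Big(\frac kn\Phi_{k+1}(x+\sqrt{\tau_k}\,g)\Big).
\]
Let $X_1,\dots,X_n=g(\alpha)$ be the partial sums of the field along the branch of a replica. Given $H_N$, the law of $(X_1,\dots,X_n,\sigma)$ has density
\begin{equation}\label{eq:density}
\exp\Big(H_N(\sigma)+\sigma\cdot X_n-\frac1n\sum_{k=1}^n\Phi_k(X_k)\Big)
\end{equation}
with respect to the law of the Gaussian random walk times counting measure. Also $X_1\sim\mathcal N(0,q_1I)$. The chain of a given replica is independent of the array $U$. Given $U_{1,2}=k/n$, two chains agree up to $X_k$ and then continue independently.

The array $U$ keeps its original law, so it satisfies the Ghirlanda--Guerra identities \cite[Section~2.3]{PBook}. In a limit array, $U_{1,2}$ is therefore uniform, and
\begin{equation}\label{eq:GG}
\text{the law of $U_{1,m+1}$ given $(U_{\ell,\ell'})_{\ell,\ell'\le m}$ is }\ \frac1m\Big(\mathrm{Leb}+\sum_{\ell=2}^m\delta_{U_{1,\ell}}\Big).
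\end{equation}
Since $\sum1/m=\infty$, every row of $U$ is almost surely dense in $[0,1]$.

Write $\E_k$ and $\Cov_k$ for conditioning on $H_N,X_1,\dots,X_k$. Let $m_k=\E_k\sigma=\nabla\Phi_k(X_k)$, $\Xi_k=\Cov_k(\sigma)$ and $D_k=\nabla^2\Phi_k(X_k)$.

\begin{lem}\label{lem:cov}
We have $\frac kn\Xi_k\preceq D_k\preceq\Xi_k\preceq NI$. Moreover,
\[
e_{N,n}:=\frac1{nN}\sum_{k=1}^n\E\|\Xi_k\|_{\rm op}\to0\qquad\text{as }N,n\to\infty.
\]
\end{lem}

\begin{proof}
The first claim follows by induction from $D_n=\Xi_n$ and
\[
D_k=\E_kD_{k+1}+\tfrac kn\Cov_k(m_{k+1}),\qquad\Xi_k=\E_k\Xi_{k+1}+\Cov_k(m_{k+1}).
\]
The law of $X_{k+1}$ given $X_k=x$ is an exponential family in $x/\tau_k$. Differentiating in $x$ gives
\[
\Cov_k(m_{k+1},X_{k+1})=\tau_kD_k,\qquad \Cov_k(X_{k+1})=\tau_kI+\tfrac kn\tau_k^2D_k\preceq\tau_k(1+N\tau_k)I.
\]
Hence $\tau_k\|D_k\|^2_{\rm HS}=\E_k[(m_{k+1}-m_k)\cdot D_k(X_{k+1}-\E_kX_{k+1})]$, and by Cauchy--Schwarz
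\[
\|D_k\|_{\rm HS}^2\le(n/\theta+N)\,\E_k|m_{k+1}-m_k|^2.
\]
As $(m_k)$ is a martingale with $|m_k|^2\le N$, we get $\frac1{nN^2}\sum_{k\le n}\E\|D_k\|_{\rm HS}^2\le\frac1{\theta N}+\frac2n$. Splitting the sum at $k=un$ gives $e_{N,n}\le u+u^{-1}(\frac1{\theta N}+\frac2n)^{1/2}$ for every $u\in(0,1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:area}]
Let $x^{(s)}$ be the projection of $x\in\R^N$ on the coordinates in $I_{N,s}$. We repeatedly use
\begin{equation}\label{eq:lin}
\E|a\cdot(\sigma-m_k)|\le\big(\E|a|^2\;\E\|\Xi_k\|_{\rm op}\big)^{1/2},
\end{equation}
which holds whenever the vector $a$ is independent of $\sigma$ given $H_N,X_1,\dots,X_k$.

\smallskip\noindent\textbf{Part a:} Let $Q^s(u)=|m^{(s)}_{\lceil nu\rceil}|^2/N$, computed along the first replica. Given $U_{1,2}=k/n$,
\[
N\big(R^s_{1,2}-Q^s(k/n)\big)=(\sigma^2)^{(s)}\cdot(\sigma^1-m_k)+m_k^{(s)}\cdot(\sigma^2-m_k).
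\]
So $\E|R^s_{1,2}-Q^s(U_{1,2})|\le2\sqrt{e_{N,n}}$. For $k<k'$ we have $|m^{(s)}_k|^2-|m^{(s)}_{k'}|^2\le2|\E_{k'}[m_k^{(s)}\cdot(\sigma-m_k)]|$. Therefore
\[
\E\mathcal I\le2\sqrt{e_{N,n}},\qquad\text{where }\ \mathcal I=\iint_{u<u'}(Q^s(u)-Q^s(u'))_+\,du\,du'.
\]
Let $P_1^s$ be the non-decreasing rearrangement of $Q^s$. For each $r$, the sets $\{Q^s>r\ge P_1^s\}$ and $\{P_1^s>r\ge Q^s\}$ have the same measure $f(r)$, and the first lies to the left of the second. Thus $\int_0^1f^2\le\mathcal I$, and $\int|Q^s-P_1^s|=2\int_0^1f\le2\sqrt{\mathcal I}$. It follows that $\E|R^s_{1,2}-P_1^s(U_{1,2})|\to0$.

Define $P_\ell$ in the same way. Pass to a subsequence along which $(P_\ell)_\ell$ converges in distribution jointly with the array. In the limit, $P_\ell$ is independent of $U$, so it is almost surely continuous at $U_{\ell,\ell'}$. Evaluation of monotone functions is jointly continuous at such points. Hence $R_{\ell,\ell'}=P_\ell(U_{\ell,\ell'})$. Uniqueness follows from the density of the rows of $U$.

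\smallskip\noindent\textbf{Part b:} We return to finite $N$ and condition on $(H_N,\sigma)$. Differentiate the negative logarithm of the Lebesgue density of $(X_1,\dots,X_n)$ in the direction that adds $\sigma^{(s)}$ to every $X_k$. By \eqref{eq:density}, the derivative is
\[
\Psi=\frac{\sigma^{(s)}\cdot X_1}{q_1}-|I_{N,s}|+\frac1n\sum_k\sigma^{(s)}\cdot m_k.
\]
By integration by parts, $\E\Psi^2$ is the expected second derivative in this direction:
\[
\E\Psi^2=\frac{|I_{N,s}|}{q_1}+\frac1n\sum_k\E\,\sigma^{(s)}\cdot D_k\sigma^{(s)}\le\frac N{q(0)}+N^2e_{N,n}=o(N^2).
\]
By \eqref{eq:lin} we may replace $\sigma^{(s)}\cdot m_k$ by $|m_k^{(s)}|^2$ in $\Psi$. Rearrangement preserves integrals, so with an error tending to zero in $L^1$,
\[
\int_0^1P^s_\ell=\lambda_s-\frac{\sigma^\ell\cdot X_1^{(s)}}{Nq_1}+o(1).
\]
The vector $X_1$ is common to all replicas. Conditioning on $U_{1,2}$ and using \eqref{eq:lin} once more gives $\E|(\sigma^1-\sigma^2)\cdot X_1^{(s)}|\le2N\sqrt{q_1e_{N,n}}=o(N)$. Hence $P_1$ and $P_2$ have the same area in the limit.
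\end{proof}

We record a consequence of \eqref{eq:GG} and the independence of $P_1$ and $U$. For bounded measurable $\phi$,
\begin{equation}\label{eq:moments}
\E\int_0^1\phi(P_1)=\E\phi(R_{1,2}),\qquad\E\Big(\int_0^1\phi(P_1)\Big)^2=2\E\phi(R_{1,2})\phi(R_{1,3})-\E\phi(R_{1,2})^2.
\end{equation}

\section{Coexistence}

We first compute, up to a bounded error, the free energy of a class of Hamiltonians built from a second cascade. We then match the responses of different members of this class. We always take $N$ large.

\subsection{Two independent cascades}

Fix \emph{levels} $0<c_1<\dots<c_L<1$ and put $\delta=N^{-1/2}$. Define a non-decreasing step function $\zeta$ by
\[
\zeta=c_l-\delta\ \text{ on }[c_l-\delta,c_l),\qquad\zeta=c_l+\delta\ \text{ on }[c_l,c_l+\delta).
\]
The rest of $[0,1)$ is cut into intervals of length at most $1/N$, on each of which $\zeta$ equals the left endpoint.

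Let $F$ be a non-decreasing, $1$-homogeneous functional of non-negative functions $z$ on $\Sigma_N$, or on $\{\pm1\}$. For a random non-negative function $\omega$ and an exponent $t\in[0,1)$, put
\[
T_{t,\omega}F(z)=\|F(\omega z)\|_t.
\]
The \emph{Gaussian step} of one of our intervals $[u,u')$ has $t=\zeta(u)$ and $\omega(\sigma)=e^{g\cdot\sigma}$, with $g\sim\mathcal N(0,(q(u')-q(u))I)$. Start from $Z_1(z)=\sum_\sigma z(\sigma)$, and apply these steps from time $1$ down to time $u$ to obtain $Z_u$. A last step, with exponent $0$ and variance $q(0)$, turns $Z_0$ into $Z_*$.

For $z\not\equiv0$, the function $\Phi(u,x)=\log Z_u(e^{x\cdot\sigma}z)$ is the Cole--Hopf solution of the Parisi equation $\partial_u\Phi+\frac12\dot q\,(\Delta\Phi+\zeta|\nabla\Phi|^2)=0$. We use two standard facts. They hold for any step function $\zeta$ with values in $[0,1]$, and any terminal condition with $|\partial_i\Phi|\le1$.
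\begin{enumerate}
\item[(P1)] By the maximum principle, replacing $\zeta$ by $\tilde\zeta$ changes $\Phi$ by at most $\frac N2\int|\zeta-\tilde\zeta|\,dq$.
\item[(P2)] By Girsanov's theorem, the field tilted as in Lemma~\ref{lem:inv} is a Brownian motion run to time $q(u)$, plus a drift of size at most $q(1)$ in each coordinate.
\end{enumerate}
By Lemma~\ref{lem:inv}, the enrichment of depth $n$ corresponds to $\tilde\zeta(u)=\lfloor nu\rfloor/n$. Since $\delta^2=1/N$, (P1) gives, for every deterministic $\mu>0$ and every $n\ge N$,
\begin{equation}\label{eq:compare}
\Big|\E\log\sum_\sigma\mu(\sigma)y(\sigma)-\log Z_*(\mu)\Big|\le C,\qquad\text{where }\ y(\sigma)=\sum_\alpha v_\alpha e^{g(\alpha)\cdot\sigma}.
\end{equation}

A \emph{weight} of order $t$ is a random pair $\omega=(\omega_+,\omega_-)\in[0,\infty)^2$ with exchangeable coordinates and $0<\|\omega_+\|_t<\infty$. We view it as a function of one spin. The \emph{trivial} weight is $(1,1)$. The \emph{freezing} weight is $(1,0)$ or $(0,1)$ with equal probability.

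\begin{defn}
Fix $\eta>0$ and disjoint sets of sites $\cT_1,\dots,\cT_L$ of size $\lfloor\eta N\rfloor$, called \emph{tags}. A \emph{scheme} is a family of independent weights $\omega_{l,i}$ of order $c_l$, for $l\le L$ and $i\le N$. A site in $\cT_l$ must have the freezing weight at level $c_l$ and the trivial weight at the other levels.
\end{defn}

Given a scheme, let $\omega_l(\sigma)=\prod_i\omega_{l,i}(\sigma_i)$ and define
\[
\mu_{L+1}\equiv1,\qquad\mu_l=\sum_kw_k\,\omega_l^{[k]}\mu_{l+1}^{[k]},\qquad\mu=\mu_1.
\]
Here $(w_k)$ is a PPP$(c_l)$, and the superscripts denote independent copies. So $\mu$ is a sum of product measures, indexed by the leaves $\gamma$ of a cascade. By Lemma~\ref{lem:inv},
\begin{equation}\label{eq:size}
\mu(\sigma)\overset d=W\prod_{l,i}\|\omega_{l,i}(+)\|_{c_l},
\end{equation}
where $W$ is a positive $c_1$-stable variable whose law depends only on the levels. In particular, $\log\mu(\sigma)$ is finite and integrable.

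We compare $\mu$ with the model in which the two cascades are interleaved. Define $Y_u$ and $Y_*$ like $Z_u$ and $Z_*$, but insert at each time $c_l$ the additional step $Y_{c_l}=T_{c_l,\omega_l}Y_{c_l+}$. On product functions $z$, the functional $Y_u$ is a product of \emph{one-site functions} $F_u(z_i)$, each given by the same recursion for one spin. Schemes with the same levels and tags are \emph{matched} if they have the same function $F_{c_1}$ at every site.

\begin{lem}\label{lem:free}
Let $\mu^{(1)},\dots,\mu^{(J)}$ be independent and come from matched schemes. Let $\nu$ be one of them, or their sum. Then
\[
\Big|\E\log Z_*(\nu)-\log Y_*(1)-\sum_{l=1}^L\frac{\log N}{2c_l}\Big|\le C,
\]
where $C$ depends only on $q$, $\eta$, $J$ and the levels.
\end{lem}

\begin{proof}
Let $B_l=\prod_{k\ge l}\delta^{-1/c_k}$, so that $\log B_1$ is the sum in the statement. Throughout, $z\not\equiv0$ is a product function.

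\smallskip\noindent\textit{Step 1: one level.} Write $c=c_l$ and $c^\pm=c\pm\delta$. If $F^{t'}$ is subadditive and $0<t\le t'$, then so are $F^t$ and $(T_{t,\omega}F)^t$. All exponents after time $c$ are at least $c^+$, so $Z_c^{c^+}$ is subadditive. With $A_k=Z_c(z\omega_l^{[k]}\mu_{l+1}^{[k]})$, Lemma~\ref{lem:inv} gives
\begin{equation}\label{eq:bar}
Z_c(z\mu_l)\le\bar Z:=\Big(\sum_k(w_kA_k)^{c^+}\Big)^{1/c^+}\overset d=\|A_1\|_c\,S,\qquad S=\Big(\sum_kw_k^{c^+}\Big)^{1/c^+}.
\end{equation}
The variable $S^{c^+}$ is stable of index $c/c^+$, and for $t<c$,
\[
\E S^t=\Gamma(1-c/c^+)^{t/c}\,\frac{\Gamma(1-t/c)}{\Gamma(1-t/c^+)}.
\]
The last ratio is at least $1$ for $t>0$, and at $t=c^-$ it tends to $2$ as $\delta\to0$. Hence
\begin{equation}\label{eq:S}
C^{-1}\delta^{-1/c}\le\|S\|_0\le\|S\|_{c^-}\le C\delta^{-1/c}.
\end{equation}

\smallskip\noindent\textit{Step 2: the upper bound.} Suppose that $\|Z(z\mu')\|_{t'}\le BY(z)$ for all $z$, where the norm is over a random $\mu'$. By Fubini's theorem, $\|T_{t,\omega}Z(z\mu')\|_t\le B\,T_{t,\omega}Y(z)$ for $t\le t'$. The exponents do not increase as time runs down. So \eqref{eq:bar}, \eqref{eq:S} and downward induction give
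\[
\|Z_{c_l}(z\mu_l)\|_{c_l-\delta}\le CB_lY_{c_l}(z).
\]
For $l=1$ the right side is the same for all $J$ schemes. By subadditivity, the bound then holds for their sum, with a larger $C$. The remaining Gaussian steps give $\|Z_*(\nu)\|_0\le CB_1Y_*(1)$.

\smallskip\noindent\textit{Step 3: the loss in \eqref{eq:bar}.} Suppose that $z_i=(e^{x_i},e^{-x_i})$ for $i\in\cT_l$. Fix $M$, and call $z$ \emph{good} if $|x_i|\le M$ for at least half of these sites. We claim that
\begin{equation}\label{eq:loss}
\Lambda_l(z):=\E\log\frac{\bar Z}{Z_c(z\mu_l)}\le\begin{cases}C_M&\text{if $z$ is good},\\ C\log N&\text{always}.\end{cases}
\end{equation}

The $k$th summand of $\mu_l$ forces the spins in $\cT_l$ to equal a word $\xi_k\in\{\pm1\}^{\cT_l}$. So $A_k$ is $e^{x\cdot\xi_k}$ times a variable independent of $\xi_k$. After the relabeling in Lemma~\ref{lem:inv}, $w_kA_k=\|A_1\|_cE_k^{-1/c}$, where $E_1<E_2<\cdots$ is a Poisson process of rate one. The relabeled words are i.i.d.\ and independent of $(E_k)$. Their coordinates are independent, with means $\tanh(cx_i)$. Let $\pi_k\propto E_k^{-c^+/c}$ sum to one, and let $\tau=q(c+\delta)-q(c)\ge\theta\delta$.

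In the Gaussian step of $[c,c+\delta)$, condition on the field in $\cT_l$ and keep only the best summand of $\mu_l$. This field multiplies the $k$th summand by $e^{g\cdot\xi_k}$. Therefore
\[
\Big(\frac{Z_c(z\mu_l)}{\bar Z}\Big)^{c^+}\ge\int\max_k\pi_kf_k,\qquad f_k=\text{the density of }\mathcal N(c^+\tau\xi_k,\tau I)\text{ on }\R^{\cT_l}.
\]
The right side is at least $\pi_1$. By \eqref{eq:S},
\begin{equation}\label{eq:total}
\E\log\sum_kE_k^{-c^+/c}\le\log(1/\delta)+C.
\end{equation}
So $\E\log(1/\pi_1)\le C\log N$, which gives the second bound in \eqref{eq:loss}.

Now let $z$ be good. There is $\rho=\rho(M)>0$ such that two words differ in at least $\rho N$ places with probability at least $1-e^{-\rho N}$. Put $\rho'=c^2\theta\rho/4$ and $K=\lfloor e^{\rho'\sqrt N}\rfloor$. With probability $1-O(1/N)$, this separation holds for all pairs among the first $K$ words.

On that event, assign each point of $\R^{\cT_l}$ to the nearest of the first $K$ Gaussian means. For $k\le K$, a sample from $f_k$ is assigned wrongly with probability at most $Ke^{-c^2\tau\rho N/2}\le e^{-\rho'\sqrt N}$. Hence $\int\max_k\pi_kf_k\ge\frac12\sum_{k\le K}\pi_k$. Moreover,
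\[
\sum_{k\le K}E_k^{-c^+/c}\ge\Big(\sup_k\frac{E_k}k\Big)^{-c^+/c}K^{-\delta/c}\log K,\qquad K^{-\delta/c}\log K\ge\frac1{C_M\delta}.
\]
The supremum is integrable, by Doob's inequality for the reverse martingale $E_k/k$. Together with \eqref{eq:total}, this gives $\E\log(1/\sum_{k\le K}\pi_k)\le C_M$. The exceptional event is independent of $(E_k)$, so it contributes $O(\log N/N)$. This proves \eqref{eq:loss}.

\smallskip\noindent\textit{Step 4: the lower bound.} By monotonicity, it suffices to treat one scheme. Define a Markov chain of product functions, starting from $z\equiv1$ and running forward through the steps of $Y$. At a step $T_{t,\omega}$ it moves from $z$ to $\omega z$, with the law of $\omega$ tilted by $Y(\omega z)^t$. Write $\tilde\E$ for its expectation.

For a Gaussian step on $[u,u')$ and each $l$, Jensen's inequality gives
\[
\E\log\frac{Z_u(z\mu_l)}{Y_u(z)}\ge\tilde\E\,\E\log\frac{Z_{u'}(\omega z\mu_l)}{Y_{u'}(\omega z)}.
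\]
At $c=c_l$, Jensen's inequality applied to $\|A_1\|_c$, together with \eqref{eq:bar} and \eqref{eq:S}, gives
\[
\E\log\frac{Z_c(z\mu_l)}{B_lY_c(z)}\ge\tilde\E\,\E\log\frac{Z_c(\omega_lz\mu_{l+1})}{B_{l+1}Y_{c+}(\omega_lz)}-\Lambda_l(z)-C.
\]
We chain these inequalities and use $Z_1=Y_1$. If $z^l$ is the state on arrival at time $c_l$, then
\[
\E\log Z_*(\mu)\ge\log(B_1Y_*(1))-C-\sum_l\tilde\E\Lambda_l(z^l).
\]
The sites evolve independently, and those in $\cT_l$ have seen only Gaussian steps before time $c_l$. By (P2), their fields $x_i$ have bounded second moments. For a large fixed $M$, the state $z^l$ is thus good with probability $1-O(1/N)$. By \eqref{eq:loss}, the last sum is bounded.
\end{proof}

\begin{lem}\label{lem:colors}
Let $\mu^{(1)},\dots,\mu^{(J)}$ be as in Lemma~\ref{lem:free}, and let $H_N=\log\sum_j\mu^{(j)}$. The replicas of any limit array can be given colors in $\{1,\dots,J\}$ with the following properties. Almost surely, each color occurs infinitely often. The replicas of color $j$ form a limit array of the Hamiltonians $\log\mu^{(j)}$, and their profiles in this subarray are their profiles in the full array.
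\end{lem}

\begin{proof}
Sample $(\sigma,\alpha,j)$ with probability proportional to $v_\alpha\mu^{(j)}(\sigma)e^{g(\alpha)\cdot\sigma}$, and let $\Pi_j$ be the total probability of color $j$. By \eqref{eq:compare} and Lemma~\ref{lem:free}, $\E\log(1/\Pi_j)\le C$ for all $n\ge N$. So the index of the $k$th replica of color $j$ is tight, for each $k$. Given the disorder, the replicas of color $j$ are i.i.d.\ samples from the enriched Gibbs measure of $\log\mu^{(j)}$. Now take a joint subsequential limit of the array and the colors. The last claim follows from the uniqueness in Theorem~\ref{thm:area}(a).
\end{proof}

\subsection{Matching the responses}

We now work with one spin. For $0<b\le1$, let $K_b(z)=(z_+^b+z_-^b)^{1/b}$. For $0<t<b$, let
\[
\cK(t,b)=\{T_{t,\omega}K_b:\omega\text{ is a weight of order }t\}.
\]
Freezing at level $t$ turns any symmetric one-site function $F$ into $2^{-1/t}F(1,0)K_t$. So $\cK(t,b)$ contains the positive multiples of $K_t$ and of $K_b$. Steps with the same exponent commute, since $T_{t,\omega}T_{t,\omega'}=T_{t,\omega\omega'}$ for independent weights. In particular, $\cK(t,b)$ is stable under every $T_{t,\omega}$.

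\begin{lem}\label{lem:match}
Let $0<t<b\le1$.
\begin{enumerate}
\item[(i)] If $0<t'<t$, then $\cK(t,b)\subset\cK(t',b)$.
\item[(ii)] Every $F\in\cK(t,b)$ equals $\chi T_{t,\kappa}K_b$ for a weight $\kappa$ with $\kappa_+^b+\kappa_-^b=2$. Here $\chi=2^{-1/b}F(1,1)$ and $\|\kappa_+\|_t=2^{1/b}F(1,0)/F(1,1)$.
\item[(iii)] Let $F^1,\dots,F^J\in\cK(t,b)$ be represented as in (ii), with independent $\kappa^j$. Put $\omega^j=\chi_j^{-1}\prod_{k\ne j}\kappa^k$. Then $T_{t,\omega^j}F^j$ does not depend on $j$.
\end{enumerate}
\end{lem}

\begin{proof}
For (i), let $(w_k)$ be a PPP$(t)$ and put $\omega'_\pm=(\sum_k(w_k\omega^{[k]}_\pm)^b)^{1/b}$. By Lemma~\ref{lem:inv},
\[
K_b(\omega'z)=\Big(\sum_kw_k^bK_b(\omega^{[k]}z)^b\Big)^{1/b}\overset d=T_{t,\omega}K_b(z)\,\Big(\sum_kw_k^b\Big)^{1/b}.
\]
The last factor has a finite moment of order $t'$. So $T_{t',\omega'}K_b$ is a constant multiple of $T_{t,\omega}K_b$.

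For (ii), tilt the law of $\omega$ by $K_b(\omega)^t$ and take $\kappa=2^{1/b}\omega/K_b(\omega)$. Then evaluate at $(1,1)$ and $(1,0)$. In (iii), the common value is $T_{t,\kappa^1\cdots\kappa^J}K_b$.
\end{proof}

We also need a bound on one Gaussian step $T$, of variance $\tau$. Every one-site function $F$ is concave, by the reverse Minkowski inequality. By H\"older's inequality, $\log F(z_+e^x,z_-e^{-x})$ is convex in $x$. Jensen's inequality then gives
\begin{equation}\label{eq:step}
F\le TF\le e^{\tau/2}F.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textit{Step 1: discretization.} Choose a finite $\epsilon/3$-net of $\mathcal P$, indexed by $j\le J$. For the $j$th profile $p$, the function $p^s/\lambda_s$ is the distribution function of a variable $\Theta_j^s\in[0,1]$. Its mean does not depend on $j$, because the areas are equal.

Contract all these variables slightly towards $1/2$, by the same affine map. Then round them at random, without bias, to a fine grid $c_2<\dots<c_L$ in $(0,1)$. We keep the notation $\Theta_j^s$. The means $a_s=\E\Theta_j^s$ still do not depend on $j$. The profiles $p_j^s(u)=\lambda_s\pP(\Theta_j^s\le u)$ form a set within Hausdorff distance $2\epsilon/3$ of $\mathcal P$. Put $c_1=c_2/2$ and $\epsilon'=\epsilon/(6L|\sS|)$. The numbers $\eta$ and $q_*$ will be small in terms of these choices.

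\smallskip\noindent\textit{Step 2: the schemes.} Fix a color $j$ and an untagged site of species $s$. Let $t_1<\dots<t_k$ be the values of $\Theta=\Theta_j^s$, and let $b_i=\E[\Theta\mid\Theta\ge t_i]$. Then $b_1=a_s$ and $b_k=t_k$, and for $i<k$,
\begin{equation}\label{eq:b}
t_i<b_i<b_{i+1},\qquad\frac{b_i-t_i}{b_{i+1}-t_i}=\pP(\Theta>t_i\mid\Theta\ge t_i).
\end{equation}
For $i<k$ we have $K_{b_i}\in\cK(b_i,b_{i+1})\subset\cK(t_i,b_{i+1})$. So there is a weight $\nu_i$ with
\[
T_{t_i,\nu_i}K_{b_{i+1}}=K_{b_i}.
\]
Use $\nu_i$ at level $t_i$ for $i<k$, the freezing weight at level $t_k$, and the trivial weight at the other levels above $c_1$.

We claim that $F_{t_i}\in\cK(t,b_i)$ for all $t<t_i$. This holds for $i=k$, since $F_{t_k}$ is a multiple of $K_{b_k}$. Suppose it holds for $i+1$. The Gaussian steps from $t_{i+1}$ down to $t_i$ have non-increasing exponents in $(t_i,t_{i+1})$. By Lemma~\ref{lem:match}(i), $F_{t_i+}=T_{t_i,\omega}K_{b_{i+1}}$ for some weight $\omega$. By commutation, $F_{t_i}=T_{t_i,\omega}K_{b_i}$, and the claim follows.

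In the same way, $F^j:=F_{c_1+}$ belongs to $\cK(c_1,a_s)$. This set does not depend on $j$. At level $c_1$ we use the weight $\omega^j$ of Lemma~\ref{lem:match}(iii). The $J$ schemes are then matched, and we take $H_N=\log\sum_j\mu^{(j)}$.

Without the Gaussian steps, $F^j$ would equal $2^{-1/t_k}K_{a_s}$. By \eqref{eq:step}, they multiply it by a factor between $1$ and $e^{q(1)/2}$. Hence
\[
e^{-q(1)/2}\le\|\kappa_+^j\|_{c_1}\le\|\kappa^j_+\|_{a_s}=1.
\]
These weights are uniformly bounded, and $c_1<a_s$. By compactness and the equality case of Jensen's inequality, $\kappa^j\to(1,1)$ in probability as $q(1)\to0$, uniformly in $N$.

By Lemma~\ref{lem:colors} and exchangeability, it remains to show that $d(P_1,p_j)\le\epsilon/3$ almost surely in every limit array of $\log\mu^{(j)}$. We fix $j$ from now on.

\smallskip\noindent\textit{Step 3: overlaps without enrichment.} Let each replica include the leaf $\gamma$ of the cascade defining $\mu^{(j)}$. Put $V_{\ell,\ell'}=c_l$ if $\gamma^\ell$ and $\gamma^{\ell'}$ share exactly $l$ levels, where $c_0=0$ and $p_j(0)=0$. Write $\langle\cdot\rangle_0$ for the average without enrichment.

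Apply Lemma~\ref{lem:inv} to this cascade. Under $\E\langle\cdot\rangle_0$ and given $V_{1,2}=c_l$, the products $\sigma_i^1\sigma_i^2$ are independent over the sites. Each has mean $\E M_l^2$, where $M_l$ is the conditional mean of that spin given its first $l$ weights. By symmetry, $M_0=0$. At an untagged site, Step 2 shows that $\E M_1^2\to0$ as $q(1)\to0$.

Let $z$ be the product of the first $l$ weights of the site. Then $M_l=\phi'(0)$, where $\phi(x)=\log F(z_+e^x,z_-e^{-x})$ and $F$ is the one-site function of the remaining levels, without Gaussian steps. For $F=K_b$ we have $\phi''=b(1-\phi'^2)$. Let $M$ and $M'$ be the conditional means before and after level $t_i$. Differentiating $K_{b_i}=T_{t_i,\nu_i}K_{b_{i+1}}$ twice gives
\[
b_i(1-M^2)=b_{i+1}\E[1-M'^2\mid z]+t_i\big(\E[M'^2\mid z]-M^2\big).
\]
So this level multiplies $1-\E M^2$ by the ratio in \eqref{eq:b}. After level $t_k$ we have $M^2=1$. Therefore
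\[
1-\E M_l^2=(1-\E M_1^2)\,\pP(\Theta>c_l),\qquad l\ge1.
\]
If $\eta$ and $q_*$ are small, the conditional mean of $R_{1,2}^s$ is thus within $\epsilon'/2$ of $p_j^s(V_{1,2})$. Let $\mathcal B$ be the event that $|R^s_{1,2}-p_j^s(V_{1,2})|>\epsilon'$ for some $s$. Hoeffding's inequality gives $\E\langle1_{\mathcal B}\rangle_0\le2|\sS|e^{-N\epsilon'^2/8}$.

\smallskip\noindent\textit{Step 4: restoring the enrichment.} The enrichment tilts the law of $(\sigma,\gamma)$ by the factor $y(\sigma)$ from \eqref{eq:compare}. By Jensen's inequality, $\log\langle y\rangle_0\ge\sum_\alpha v_\alpha g(\alpha)\cdot\langle\sigma\rangle_0$. Given $v$ and $\mu^{(j)}$, the right side is a centered Gaussian variable with variance at most $Nq(1)$. So $\langle y\rangle_0\ge e^{-Nq(1)}$ with probability tending to one. Also $\E y(\sigma^1)y(\sigma^2)\le e^{2Nq(1)}$. If $q_*<\epsilon'^2/32$, then
\[
\E\langle1_{\mathcal B}\rangle\le o(1)+e^{4Nq(1)}\E\langle1_{\mathcal B}\rangle_0\to0,
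\]
uniformly in $n$.

\smallskip\noindent\textit{Step 5: the profile.} By Lemma~\ref{lem:inv}, applied conditionally on the enrichment, $V$ is still the overlap array of a cascade. It satisfies the Ghirlanda--Guerra identities, and $\pP(V_{1,2}=c_l)=c_{l+1}-c_l$, with $c_{L+1}=1$. Take a joint limit of $(R,U,V)$.

Let $r$ be at distance more than $\epsilon'$ from the values of $p_j^s$, of which there are at most $L$. By Step 4, $1\{R^s_{\ell,\ell'}>r\}=1\{p_j^s(V_{\ell,\ell'})>r\}$ almost surely. Apply \eqref{eq:moments} to this indicator, and compute the right sides using $V$. If $f$ is the length of $\{p_j^s>r\}$, then the length of $\{P_1^s>r\}$ has mean $f$ and second moment $f^2$. So it equals $f$ almost surely. Integrating over $r$ and summing over $s$ gives $d(P_1,p_j)\le2\epsilon'L|\sS|=\epsilon/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
Take two levels $c=1/3$ and $a=2/3$, and take $\eta=1/4$. At level $a$, give the untagged sites the freezing weight in color $1$ and the trivial weight in color $2$. By Lemma~\ref{lem:match}(i), their one-site functions $F^1,F^2$ at time $c+$ belong to $\cK(c,1)$. Match them by Lemma~\ref{lem:match}(iii), and let $H_N=\log(\mu^{(1)}+\mu^{(2)})$. By Lemma~\ref{lem:colors}, we may study the colors separately.

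\smallskip\noindent\textit{Color 1.} The leaf $\gamma$ determines $\sigma$. By Lemma~\ref{lem:inv}, the leaves are sampled from an atomic measure whose ranked masses have a law independent of $N$ and $n$. In the limit, every replica therefore has total overlap $1$ with some other replica. Thus $\sum_sP^s_\ell(1-)=1$.

\smallskip\noindent\textit{Color 2.} At level $c$, the untagged sites carry a multiple of $\kappa=\kappa^1$, where $\kappa_++\kappa_-=2$. We first show that $\kappa$ stays away from a freezing weight. Below, $\epsilon_1,\epsilon_2,\epsilon_3$ are positive constants depending only on $q$.

Up to a constant, $F^1$ is obtained from $K_a$ by Gaussian steps of total variance $\tau=q(a)-q(c)$. They multiply the value at $(1,0)$ by exactly $\exp(\frac12\int_c^a\zeta\,dq)$. At $(1,1)$, we use (P1) to compare with the constant exponent $c$. For $g\sim\mathcal N(0,\tau)$, this gives
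\[
\Big(\frac{F^1(1,1)}{F^1(1,0)}\Big)^c\le e^{-c^2\tau/2}\,\E(2\cosh ag)^{c/a}<e^{-c^2\tau/2}\,\E\,2\cosh cg=2.
\]
The middle quantity does not depend on $N$. By Lemma~\ref{lem:match}(ii), $\E(\kappa_+^c+\kappa_-^c)\ge2^c+\epsilon_1$. Hence $\E(\min\kappa)^c\ge\epsilon_1$, and $\pP(\min\kappa\ge\epsilon_2)\ge\epsilon_2$.

Now condition on the enrichment. By Lemma~\ref{lem:inv}, the weights $(\kappa_i)$ on the branch of $\gamma^1$ have their product law tilted by $A^c$, where $A$ is non-decreasing and $1$-homogeneous in each $\kappa_i$. So $A$ lies between $\min\kappa_i$ and $2$ times its value at $\kappa_i=(1,1)$. Given the other weights, we therefore have $\min\kappa_i\ge\epsilon_2$ with probability at least $(\epsilon_2/2)^c\epsilon_2$. By (P2), $|g(\alpha^1)|^2\le CN$ with probability tending to one.

It follows that, with probability tending to one, at least $\epsilon_3N$ untagged sites satisfy both $\min\kappa_i\ge\epsilon_2$ and $|g_i(\alpha^1)|\le C$. Given the disorder, $(\gamma^1,\alpha^1)$ and $\sigma^2$, the spins $\sigma_i^1$ at these sites are independent. Each takes both values with probability bounded below. So there is $\epsilon>0$ with $\sum_sR^s_{1,2}\le1-\epsilon$ almost surely in the limit. Since the rows of $U$ are dense, $\sum_sP_\ell^s(1-)\le1-\epsilon$.
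\end{proof}

In both constructions, the norms in \eqref{eq:size} are bounded above and below uniformly in $N$. Indeed, $\|\nu_i(+)\|_{t_i}=1$, we have $2^{-1/c_1}\le\|\kappa_+^j\|_{c_1}\le1$, and $\chi_j$ is controlled by \eqref{eq:step}. Since $\log W$ has exponential tails, a union bound gives $\pP(\max|H_N|\le CN)\to1$, as stated in Remark~\ref{rem:size}.

\section{Gaussian Examples}

Let $\rho=\sup_n\E\tanh^2X_n$, where $X_n$ is the field in \eqref{eq:density} for one spin with zero Hamiltonian. By (P2), $\rho<1$. If the Hamiltonian does not depend on some of the spins, then \eqref{eq:density} factorizes. Given $U$, each of those spins is then an independent copy of this one-spin model.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
\textbf{Part a:} Fix $\eta>0$ with $1-3\eta>\rho$, and let $\mathcal C=\{\sigma:|\sum_i\sigma_i|\ge(1-\eta)N\}$. Take independent standard Gaussian variables, one for each pair $\{\sigma,-\sigma\}\subset\mathcal C$ and a single one for all of $\mathcal C^c$. Let $H_N$ be $\beta\sqrt N$ times the corresponding variable. It has the required symmetries.

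At $\beta=0$ we have $\E\langle1_{\mathcal C}\rangle\to0$. For a large fixed $\beta$ we have $\E\langle1_{\mathcal C}\rangle\to1$. To see this, note that $\mathcal C$ is exponentially large. With probability tending to one, $\max_{\mathcal C}H_N\ge\beta N/C$, and $\log y\ge-N$ at a maximizer by Jensen's inequality. Meanwhile the partition function of $\mathcal C^c$ is at most $e^{CN}$, with $C$ independent of $\beta$. Both limits are uniform in $n$.

So for large $N$ there are bounded $\beta_{N,n}$ with $\E\langle1_{\mathcal C}\rangle=1/2$. For fixed $N$, this probability is Lipschitz in $\beta$, uniformly in $n$. We take $\beta=\beta_N$ to be a limit point of $\beta_{N,n}$ as $n\to\infty$, and form an iterated limit array along the corresponding subsequences.

Given $U_{1,2}$, two replicas are conditionally i.i.d.\ given their common chain. By Jensen's inequality, they both lie in $\mathcal C$ with conditional probability at least $1/4-o(1)$, and likewise for $\mathcal C^c$. In the first case, $|R_{1,2}|\ge1-2\eta$. For the second case, write $\langle\cdot\rangle_0$ for the enriched average at $\beta=0$. Since $H_N$ is constant on $\mathcal C^c$,
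\[
\big\langle1\{\sigma^1,\sigma^2\notin\mathcal C,\ |R_{1,2}|>1-3\eta\}\big\rangle\le\frac{\langle1\{|R_{1,2}|>1-3\eta\}\rangle_0}{\langle1_{\mathcal C^c}\rangle_0^2}.
\]
This tends to zero in probability by the law of large numbers, because $\rho<1-3\eta$. In the limit, the disjoint events $|R_{1,2}|\ge1-2\eta$ and $|R_{1,2}|\le1-3\eta$ both have conditional probability at least $1/4$ given $U_{1,2}$.

\smallskip\noindent\textbf{Part b:} Start from the Hamiltonians of Theorem~\ref{thm:every} with one species, and let
\[
\varphi=(U_{3,4}-U_{1,2})_+(R_{1,2}-R_{3,4})_+.
\]
In a limit array, $\E\varphi=0$ if and only if all the profiles agree almost surely. One direction is monotonicity. For the other, exchangeability and the density of the rows of $U$ give $P_1\le P_3$, and then $P_3\le P_1$.

So $\E\varphi>0$ in every limit array. By compactness, $\E\langle\varphi\rangle$ is bounded below for large $N$ and all $n\ge N$. By the reverse Fatou lemma and Remark~\ref{rem:size}, there are $\epsilon>0$ and deterministic functions $h_N$, with $|h_N|\le CN$, whose enriched models satisfy $\limsup_n\E\langle\varphi\rangle\ge\epsilon$.

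Add a second species of spins $\varsigma\in\{\pm1\}^{MN}$, where $M$ is a large integer. To reach every system size, put a bounded number of further spins in this species. With independent standard Gaussian variables $g'_\varsigma$, define
\[
H(\sigma,\varsigma)=a(\sigma)g'_\varsigma,\qquad a(\sigma)^2=2(h_N(\sigma)+CN)\le4CN.
\]
Let $G^0$ be the enriched Gibbs measure of the Hamiltonian $(\sigma,\varsigma)\mapsto h_N(\sigma)$, and let $\langle\cdot\rangle_0$ now denote its average. Under $G^0$, the array formed by $U$ and the first species has the same law as for $h_N$ alone, up to the normalization of the overlap. The law of $(\sigma,\alpha)$ for $H$ is its law under $G^0$ tilted by
\[
\bar W(\sigma,\alpha)=\sum_\varsigma G^0(\varsigma\mid\alpha)\,e^{a(\sigma)g'_\varsigma-a(\sigma)^2/2}.
\]
Integrating over $g'$ first, we find
\[
\E\langle(\bar W-1)^2\rangle_0\le e^{4CN}\,\E\Big\langle\sum_\varsigma G^0(\varsigma\mid\alpha)^2\Big\rangle_0\le e^{4CN}\Big(\frac{1+\rho}2\Big)^{MN}.
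\]
For large $M$ this tends to zero, uniformly in $n$. Hence so does the expected total variation distance between the two laws of $(\sigma,\alpha)$. Some iterated limit array of $H$ therefore has $\E\varphi>0$ for the first species. By exchangeability, $\pP(P_1\neq P_2)>0$ in this array.
\end{proof}

\end{document}
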